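\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Sparsity Threshold for Bayesian Semi-parametric Inference in High-dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $s_0$ nonzero coefficients among $p\ge n$ and an unknown symmetric error density of smoothness $\beta>1$. We determine how large $s_0$ can be before ignorance of this density affects joint inference on the coefficients. Up to logarithmic factors, the threshold is $n^{\gamma}$ with $\gamma=2(\beta-1)/(2\beta+1)$. Below it, the posterior under a spike-and-slab prior and a symmetrized Dirichlet process mixture merges in total variation with the posterior of an oracle who knows both the error density and the support. The prior does not depend on $\beta$. Above the threshold, no procedure, Bayesian or not, has this property. For the semi-parametric Bernstein--von Mises theorem in its usual Gaussian form, the threshold is $n^{\min(\gamma,1/2)}$, again with a matching impossibility result. Earlier theory for this model required $\beta>16.25$ and $s_0\ll n^{12/77}$. Model selection consistency follows without a sub-Gaussian score.
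\end{abstract}

\section{Introduction}

Let the responses follow the linear model
\begin{equation}\label{model}
Y=X\theta+\eps ,
\end{equation}
where $X$ is a fixed $n\times p$ matrix with $p\ge n$, and $\eps_1,\dots,\eps_n$ are independent with an unknown symmetric density $\eta$. The true values are $\theta_0$ and $\eta_0$, and only $s_0$ coordinates of $\theta_0$ are nonzero.

In fixed dimension, nothing is lost asymptotically by not knowing $\eta_0$ \cite{stone,bickel}. The Bayesian form of this fact is the semi-parametric Bernstein--von Mises (BvM) theorem; see \cite{BK,castillo12} for general theory, \cite{CKK} for symmetric errors, and \cite{rosa} for a recent approach through Stein's method. When the error law is known, posterior normality persists in growing dimension \cite{ghosal99} and under sparse priors \cite{CSV}. Extensions cover Gaussian models with nuisance parameters \cite{JG}, generalized linear models \cite{LL}, and a few preselected coordinates \cite{yang,CLRT}.

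Less is known when the dimension grows and $\eta_0$ is unknown. Chae, Lin and Dunson \cite{CLD} proved a BvM theorem for $(s_0\log p)^6\ll n$ when $\eta_0$ is itself a normal mixture. The closest work to ours is that of Lee, Chae and Lin \cite{LCL}, who allowed locally $\beta$-H\"older densities. Their theorem needs $s_0\ll n^{12/77}$, and $\beta>16.25$ for the prior they exhibit. Their selection result also needs a sub-Gaussian score, and they note that it is unclear whether this is necessary. All of these are sufficient conditions. They leave open how many coefficients can be inferred jointly as if $\eta_0$ were known, and whether a posterior distribution reaches that limit.

This paper answers both questions. Put
\[
\gamma=\frac{2(\beta-1)}{2\beta+1}.
\]
For every $\beta>1$, and up to powers of $\log p$, we prove the following.
\begin{enumerate}
\item[(i)] If $s_0\ll n^\gamma$, the semi-parametric posterior of $\theta$ merges in total variation with the oracle posterior, which uses $\eta_0$ and the true support. If $s_0\gg n^\gamma$, no data-dependent distribution does so uniformly.
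\item[(ii)] If $s_0\ll n^{\min(\gamma,1/2)}$, the posterior has the Gaussian limit found in \cite{CLD,LCL}. If $s_0\gg n^{\min(\gamma,1/2)}$, no data-dependent distribution has that limit uniformly.
\end{enumerate}
The exponent has a simple meaning. The score $\eta_0'/\eta_0$ can be estimated with squared error $n^{-\gamma}$, and such an error moves the center of the posterior by $(s_0n^{-\gamma})^{1/2}$ posterior standard deviations. For $\beta>5/2$ there is a range $\sqrt n\ll s_0\ll n^\gamma$ in which the Gaussian limit fails but the posterior still adapts fully to $\eta_0$. As $\beta\to\infty$ this range approaches linear sparsity.

The proofs in \cite{CLD,LCL} expand the log-likelihood uniformly over a neighborhood of $\eta_0$. Ours uses no such expansion. We integrate out $\eta$ first, and study the logarithm $f$ of the ratio between the resulting joint density of the errors and their true joint density. The two posteriors merge if $f$ is nearly constant along the span of the active covariates. We show that $\|\nabla f\|^2$ is of order $n^{1-\gamma}$, with exponential moments. This is a statement about density estimation alone. Since $f$ is even in each coordinate, an $s_0$-dimensional subspace captures only about a fraction $s_0/n$ of this squared gradient. A logarithmic Sobolev inequality for the oracle posterior then controls the variation of $f$ under the condition $s_0n^{-\gamma}\ll1$.

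Section~\ref{sec:prelim} describes the prior and the assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $S_\theta$ for the support of $\theta$ and $s_\theta=|S_\theta|$. Let $S_0=S_{\theta_0}$, $s_0=|S_0|\ge1$ and
\[
m=s_0\log p .
\]
The span of the columns of $X$ indexed by $S_0$ is $\cV$, and $H$ is the orthogonal projection onto $\cV$. The symbol $\|\cdot\|$ is the Euclidean norm or the norm of $L^2(\R)$. We use $d_V(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_H(\eta_1,\eta_2)=\|\sqrt{\eta_1}-\sqrt{\eta_2}\|$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$. For a density $\eta$, put $\ell_\eta=\log\eta$ and $\cI_\eta=\int(\ell_\eta')^2\eta$, and write $\ell_0=\ell_{\eta_0}$. Scalar functions act on vectors coordinatewise.

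Two random distributions on $\{\theta:\theta_{S_0^c}=0\}$ serve as targets. The \emph{oracle posterior} $\Pi_{\eta_0}(\cdot\mid Y)$ has Lebesgue density proportional to $\prod_i\eta_0((Y-X\theta)_i)$. The \emph{Gaussian limit} is
\[
N_{\eta_0}=N\Big(\theta_{0,S_0}-(\cI_{\eta_0}X_{S_0}^TX_{S_0})^{-1}X_{S_0}^T\ell_0'(\eps),\ (\cI_{\eta_0}X_{S_0}^TX_{S_0})^{-1}\Big).
\]

\subsection{Prior}
The parameters $\theta$ and $\eta$ are independent under the prior $\Pi$. For $\theta$ we use the spike-and-slab prior of \cite{CSV}. A size $s$ is drawn from $\pi_p$, a support of that size is drawn uniformly, and the nonzero coordinates are independent with density $(\lambda/2)e^{-\lambda|t|}$. We assume $\lambda\ge\sqrt n/p$ and
\[
A_1p^{-A_3}\le \pi_p(s)/\pi_p(s-1)\le A_2p^{-A_4},\qquad 1\le s\le p,
\]
for positive constants $A_1,\dots,A_4$ with $A_4\ge1$.

The error density is $\eta=\phi_\sigma*\bar F$, where $\bar F$ is the average of $F\sim DP(\alpha)$ and its reflection. The base measure $\alpha$ is a fixed multiple of a fixed normal law conditioned on $[-a_n,a_n]$, where $a_n=(\log n)^{2/\tau}$ and $\tau$ is the tail exponent in (E1) below. The bandwidth $\sigma$ is independent of $F$ and has a fixed inverse gamma law conditioned on $\sigma^2\le\log n$.

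This is the family of priors studied in \cite{LCL}. An inverse gamma law for $\sigma$ itself is the choice for which they obtain nearly optimal contraction rates. Their BvM theorem uses a prior that penalizes small bandwidths more heavily.

\subsection{True Parameter Class}
For $\beta>1$ and $\tau,L>0$, let $\cC=\cC(\beta,\tau,L)$ be the class of positive, symmetric, continuously differentiable densities $\eta_0$ with the following properties.
\begin{itemize}
\item[(E1)] (Tail) $\eta_0(y)\le L\exp(-|y|^\tau/L)$ for all $y$.
\item[(E2)] (Smoothness $\beta$) For every $\sigma\in(0,1]$ there is a probability measure $F$ with $d_H(\eta_0,\phi_\sigma*F)\le L\sigma^\beta$.
\item[(E3)] (Score) With $\beta_1=\min(\beta,2)$, we have $|\ell_0'(y+t)-\ell_0'(y)|\le L(1+|y|)^L|t|^{\beta_1-1}$ for all $y$ and all $|t|\le1$.
\end{itemize}
The locally $\beta$-H\"older densities of \cite[(D1)--(D4)]{LCL} satisfy (E1), and they satisfy (E2) by \cite[Proposition 1]{STG}. Condition (E3) is weaker than (D5) of \cite{LCL}, which bounds three derivatives of $\ell_0$. The variance and the Fisher information are bounded on $\cC$, and hence bounded away from zero by the Cram\'er--Rao inequality.

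The conditions on $\theta_0$ involve a constant $C_0$.
\begin{itemize}
\item[(T1)] (Sparsity) $m\le n^{\gamma}(\log n)^{-C_0}$.
\item[(T2)] (Flat slab) $\lambda\|\theta_0\|_1=O(m)$ and $\lambda m\le\sqrt n(\log n)^{-C_0}$.
\item[(T3)] (Beta-min) $\min_{j\in S_0}|\theta_{0,j}|\ge(\log n)^{C_0}\sqrt{m/n}$.
\end{itemize}
Conditions (T2) and (T3) are those of \cite{LCL} up to logarithms, except that $s_0$ replaces their larger effective dimension $s_n$. Under (T1), the second part of (T2) holds for $\lambda=\sqrt n/p$.

\subsection{Design Matrix}
We assume that there are constants $c_X,C_X>0$ such that, for all $h\in\R^p$ with $s_h\log p\le n/\log n$ and all $B\subset\{1,\dots,n\}$,
\begin{itemize}
\item[(X1)] $\|Xh\|^2\ge c_X\,n\|h\|^2$;
\item[(X2)] $\sum_{i\in B}(Xh)_i^2\le C_X(|B|\log n+s_h\log p)\|h\|^2$.
\end{itemize}
The first is a restricted eigenvalue condition. The second says that no small set of rows carries much of a sparse linear combination of the columns. It replaces the entrywise bound of \cite{LCL}, and is not implied by that bound. Both conditions hold with probability tending to one if the rows are independent isotropic sub-Gaussian vectors, which is the example given in \cite{LCL}. This follows from the singular value bounds in \cite[Theorem 4.6.1]{vershynin} and a union bound over submatrices.

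\section{Main Results}\label{sec:main}

Throughout, (X1) and (X2) are in force. In Theorems~\ref{thm:rate}--\ref{thm:bvm} and Corollary~\ref{cor:sel}, $C_0$ is any sufficiently large constant, depending only on $\beta,\tau,L$ and the constants of the prior and design. Both $\theta_0$ and $\eta_0\in\cC$ may vary with $n$, so the conclusions are uniform over $\cC$.

\subsection{Posterior Convergence Rates}
The rate for $\theta$ in \cite{LCL} contains the nonparametric rate for $\eta$. The first step is to remove it.

\begin{theorem}\label{thm:rate}
Under (T1) and (T2), there is a constant $C_1$, not depending on $C_0$, such that
\[
\E_{\theta_0,\eta_0}\Pi\Big(s_\theta\le s_0(\log n)^{C_1},\ \|X(\theta-\theta_0)\|^2\le m(\log n)^{C_1}\ \Big|\ Y\Big)\to1 .
\]
\end{theorem}

\subsection{Bernstein--von Mises Theorem}
The next theorem is the main result. Here $\Pi(\cdot\mid Y)$ is the marginal posterior of $\theta$.

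\begin{theorem}[Merging with the oracle]\label{thm:oracle}
Under (T1)--(T3),
\[
\E_{\theta_0,\eta_0}\,d_V\big(\Pi(\cdot\mid Y),\ \Pi_{\eta_0}(\cdot\mid Y)\big)\to0 .
\]
\end{theorem}

The oracle posterior is exactly calibrated \cite{pitman}. If a set $C(Y)\subset\R^{S_0}$ satisfies $C(Y+X_{S_0}a)=C(Y)+a$, its coverage probability equals $\E\,\Pi_{\eta_0}(C(Y)\mid Y)$. By Theorem~\ref{thm:oracle}, coverage and expected posterior probability therefore agree asymptotically, uniformly over all such sets. No Gaussian approximation is needed for this.

\begin{theorem}[Gaussian limit]\label{thm:bvm}
Under (T1)--(T3) and $m\le\sqrt n(\log n)^{-C_0}$,
\[
\E_{\theta_0,\eta_0}\,d_V\big(\Pi(\cdot\mid Y),\ N_{\eta_0}\big)\to0 .
\]
\end{theorem}

\subsection{Strong Model Selection Consistency}
Since the oracle posterior is carried by the true model, Theorem~\ref{thm:oracle} has the following consequence.

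\begin{corollary}\label{cor:sel}
Under (T1)--(T3), $\E_{\theta_0,\eta_0}\Pi(S_\theta=S_0\mid Y)\to1$.
\end{corollary}

In \cite{LCL} this requires a sub-Gaussian score, and $A_4$ must exceed a constant that depends on $\eta_0$. Here $A_4=1$ suffices and the score need not be sub-Gaussian. For example, $\eta_0(y)\propto e^{-y^4}$ has score $-4y^3$, and it satisfies (E2) for every $\beta$ by \cite[Theorem 1]{KRV}.

\subsection{Sharpness of the Thresholds}

\begin{theorem}[Impossibility]\label{thm:lower}
Let $\tau\le2$ and let $L$ be sufficiently large. Suppose that $\log p=n^{o(1)}$ and $s_0\le n^{1-\zeta}$ for some $\zeta>0$. Let $Q_n(\cdot\mid Y)$ be any data-dependent distribution, which may use $S_0$ and $\beta$. Suprema are over $\eta_0\in\cC$ and over $\theta_0$ with support $S_0$ and nonzero entries in $[1,2\log p]$.
\begin{itemize}
\item[(a)] If $s_0/n^\gamma\to\infty$, then $\sup\E_{\theta_0,\eta_0}d_V\big(Q_n(\cdot\mid Y),\Pi_{\eta_0}(\cdot\mid Y)\big)\to1$.
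\item[(b)] If $s_0/n^{\min(\gamma,1/2)}\to\infty$, then $\sup\E_{\theta_0,\eta_0}d_V\big(Q_n(\cdot\mid Y),N_{\eta_0}\big)\to1$.
\end{itemize}
\end{theorem}

The proof uses only densities $\phi+\psi$ with $\psi$ supported in $[-1,1]$ and small in the $\beta$-H\"older norm. The thresholds are thus not an artifact of the way $\cC$ is defined. The barrier $\sqrt n$ is familiar from parametric models \cite{katsevich}. The barrier $n^\gamma$ is the price of the unknown density, and it remains even if $Q_n$ is told the value of $\theta_0$.

\section{Discussion}\label{sec:disc}

The results identify the exact polynomial trade-off between the smoothness of the errors and the number of coefficients that can be inferred jointly at no cost. A standard prior attains it for all $\beta>1$ at once. The upper and lower bounds differ by logarithmic factors, which we have not tried to optimize.

Theorem~\ref{thm:lower} concerns the joint law of all active coefficients. It does not rule out valid inference on a single coordinate beyond the threshold. Symmetry of the errors is essential to Lemma~\ref{lem:grad}, and the tail condition is used to keep the complexity of the mixtures near $n^{1/(2\beta+1)}$. We do not determine the thresholds without these two assumptions, or without the beta-min condition.

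\appendix

\section{Notation for Proofs}

All statements are for large $n$, and ``w.h.p.'' means with probability tending to one. The letters $c,C$ denote positive constants. The letter $\Lambda$ denotes a factor $(\log n)^C$ that may change from line to line, and $\Lambda_1,\Lambda_2$ are fixed factors of this form. None of them depends on $C_0$. Put
\[
K=n^{1/(2\beta+1)},\qquad q=(\log n)^{C_0/10}.
\]
We take $C_0$ so large that $\Lambda/q\to0$ for each of the finitely many factors $\Lambda$ below. Condition (T1) reads
\begin{equation}\label{budget}
mK^3/n\le q^{-10}.
\end{equation}

\paragraph{Design.} Write $D_h=s_h\log p$. Let $\delta=Xh$ with $D_h\le n/\log n$. By (X1) and (X2), $cn\|h\|^2\le\|\delta\|^2\le\Lambda n\|h\|^2$, and
\begin{equation}\label{spread}
\sum_{i\in B}\delta_i^2\le C(|B|\log n+D_h)\frac{\|\delta\|^2}{n},\qquad
\delta_{(k+1)}^2\le C\Big(\log n+\frac{D_h}{k+1}\Big)\frac{\|\delta\|^2}{n},
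\end{equation}
where $\delta_{(k)}$ is the $k$th largest coordinate in absolute value. In particular, $\max_iH_{ii}\le Cm/n$.

\paragraph{The oracle as a conditional law.} Let $y$ be distributed as the error vector, and let $y'$ be a conditionally independent copy of $y$ given the residual $(I-H)y$. Under the oracle posterior, $Y-X\theta$ has the law of $y'$ given $y=\eps$. For a function $G$ on $\R^n$, put $G^\sharp(y)=\int_\cV G(y+w)\,dw$. If $G$ is a density, then $G^\sharp$ is the density of the residual.

\paragraph{A smooth version of $\eta_0$.} Lemma~\ref{lem:star} provides a density $\eta_*=e^{\ell_*}$ whose product $M_*(y)=\prod_i\eta_*(y_i)$ is within $o(1)$ of $\prod_i\eta_0(y_i)$ in total variation. The two conditional laws given the residual are then within $o(1)$ in expected total variation. We may therefore assume that $\eps$ and $y$ have density $M_*$, and replace $\Pi_{\eta_0}$ by $\Pi_{\eta_*}$. We do so unless another law is specified.

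\paragraph{The integrated likelihood.} Let $M(y)=\int\prod_i\eta(y_i)\,d\Pi(\eta)$, so that the posterior of $\theta$ is proportional to $M(Y-X\theta)\,d\Pi(\theta)$. Split $M=M_1+M_2$ according to whether $\sigma\ge\sigma_n$ or $\sigma<\sigma_n$. Define
\[
\tilde\eta=(1-\vartheta)\eta+\vartheta\eta_*,\qquad u_\eta=\log\frac{\tilde\eta}{\eta_*},\qquad U_\eta(y)=\sum_iu_\eta(y_i),
\]
\[
f(y)=\log\int_{\sigma\ge\sigma_n}e^{U_\eta(y)}\,d\Pi(\eta),\qquad \tilde M=e^fM_* .
\]
Here $\vartheta=e^{-\Lambda}$ and $\Lambda_1$ come from Lemma~\ref{lem:floor}, and $\sigma_n=1/(\Lambda_1K\log n)$. That lemma shows that $\tilde M$ is a close substitute for $M_1$. The inverse gamma prior gives
\begin{equation}\label{smallsigma}
\Pi(\sigma<\sigma_n)\le C\exp(-c\Lambda_1K\log n).
\end{equation}
The lemmas of Appendix~\ref{app:aux} do not rely on Appendices B--D.

\section{Proofs for Posterior Convergence Rates}

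The first lemma is the source of the exponent $\gamma$. Its use of a half power of the likelihood follows \cite{WH}.

\begin{lemma}\label{lem:grad}
Let $V=\nabla f(y)$. Then $\|V\|_\infty\le\Lambda K$, and the law of $V$ is invariant under sign changes of the coordinates. For a suitable $\Lambda$,
\begin{align}
\E e^{t\|V\|^2}&\le e^{\Lambda K^3t} &&\text{if } 0\le t\le 1/(\Lambda K^2),\label{gradexp}\\
\E e^{\langle v,V\rangle}&\le e^{\Lambda K^3\|v\|_\infty^2} &&\text{if } \|v\|_\infty^2\le 1/(\Lambda K^2).\label{gradlin}
\end{align}
\end{lemma}

\begin{proof}
The coordinate $V_i$ is the mean of $u_\eta'(y_i)$ under the probability measure $e^{U_\eta-f}d\Pi$ on $\{\sigma\ge\sigma_n\}$. So $|V_i|\le\Lambda K$ by Lemma~\ref{lem:u}(a). The invariance holds because $f$ and $M_*$ are even in each coordinate.

Put $W_\eta=\sum_iu_\eta'(y_i)^2$ and $U^*=\sup_{\sigma\ge\sigma_n}U_\eta$. By Jensen's inequality, for $t_0>0$,
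\begin{equation}\label{three}
e^{t_0\|V\|^2}\le e^{-f}\,e^{U^*/2}\int_{\sigma\ge\sigma_n}e^{t_0W_\eta+U_\eta/2}\,d\Pi(\eta).
\end{equation}
Take $t_0=1/(\Lambda K^2)$ with $\Lambda$ large. Then $t_0(u_\eta')^2\le1$, and Lemma~\ref{lem:u}(b) gives
\[
\int e^{t_0(u_\eta')^2+u_\eta/2}\eta_*\le1-\tfrac12d_H^2(\tilde\eta,\eta_*)+t_0\int(u_\eta')^2(\tilde\eta+\eta_*)\le1+K/n .
\]
So the integral in \eqref{three} has expectation at most $e^K$. Also $\E e^{U^*}\le e^{\Lambda K}$ by Lemma~\ref{lem:u}(c), and $\E e^{-\kappa f}\le e^{\Lambda K}$ with $\kappa=1/\log(1/\vartheta)$ by Lemma~\ref{lem:floor}(b). Raise \eqref{three} to the power $\kappa/3$ and apply H\"older's inequality. This gives $\E e^{\kappa t_0\|V\|^2/3}\le e^{\Lambda K}$, and \eqref{gradexp} follows by Jensen's inequality. Averaging over signs gives $\E e^{\langle v,V\rangle}\le\E e^{\|v\|_\infty^2\|V\|^2/2}$, which proves \eqref{gradlin}.
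\end{proof}

\begin{lemma}\label{lem:shift}
Let $\delta=Xh$ with $D_h\le n/\log n$ and $\|\delta\|^2\le q(m+K)$. Then
\[
\big\|e^{\pm\{f(y+\delta)-f(y)\}}\big\|_{L^{4q}}\le\exp\{\Lambda(D_h+\|\delta\|^2)/q\}.
\]
\end{lemma}

\begin{proof}
Obtain $\bar\delta$ from $\delta$ by setting its $\lfloor D_h/q\rfloor$ largest coordinates in absolute value to zero. Since $|u_\eta|\le\Lambda$, changing one coordinate changes $f$ by at most $\Lambda$. Hence $|f(y+\delta)-f(y+\bar\delta)|\le\Lambda D_h/q$. By \eqref{spread}, $\|\bar\delta\|_\infty^2\le Cq\|\delta\|^2/n$. Jensen's inequality and Lemma~\ref{lem:star}(d) give
\[
\E e^{\pm4q\{f(y+\bar\delta)-f(y)\}}\le\int_0^1\E e^{\pm4q\langle\bar\delta,\nabla f(y+t\bar\delta)\rangle}dt
\le e^{\Lambda\|\delta\|^2/q}\big(\E e^{\pm4q^2\langle\bar\delta,V\rangle}\big)^{1/q}.
\]
By \eqref{budget}, inequality \eqref{gradlin} applies to $v=\pm4q^2\bar\delta$. It bounds the last expectation by $\exp(\Lambda q^5K^3\|\delta\|^2/n)\le\exp(\|\delta\|^2)$.
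\end{proof}

\begin{lemma}\label{lem:test}
For a suitable $\Lambda$, the sets
\[
\cT_1=\{y:\|X^Ty\|_\infty\le\Lambda\sqrt{n\log p}\},\qquad \cT_2=\{y:(I-H)y\in\cT_1\}
\]
contain $\eps$ w.h.p. If $z$ has density $M$ or $M_*$, and $\delta=Xh$ with $D_h+m\le n/\log n$, then
\[
\PP(z+\delta\in\cT_j)\le\exp(D_h/\log n-\|\delta\|^2/\Lambda_2)
\]
for $j=1$, and also for $j=2$ if $h$ vanishes on $S_0$.
\end{lemma}

\begin{proof}
Both laws satisfy $\E e^{\langle v,z\rangle}\le e^{\Lambda\|v\|^2}$. For $M$ this holds because each $\bar F$ is symmetric on $[-a_n,a_n]$ and $\sigma^2\le\log n$. For $M_*$ it follows from Lemma~\ref{lem:star}(c). The columns of $X$ have norm at most $\Lambda\sqrt n$, so a union bound proves the first claim.

Let $\tilde\delta=\delta$ if $j=1$ and $\tilde\delta=(I-H)\delta$ if $j=2$. In the second case $\tilde\delta=X\tilde h$, where $\tilde h$ agrees with $h$ off $S_0$. So in both cases $\|\tilde\delta\|^2\ge cn\|h\|^2\ge\|\delta\|^2/\Lambda$. If $z+\delta\in\cT_j$, then
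\[
\langle\tilde\delta,z\rangle+\|\tilde\delta\|^2\le\Lambda\|h\|_1\sqrt{n\log p}\le\Lambda\sqrt{D_h}\,\|\tilde\delta\| .
\]
If the right side is at most $\|\tilde\delta\|^2/2$, this event has probability at most $\exp(-\|\tilde\delta\|^2/\Lambda)$. Otherwise $\|\delta\|^2\le\Lambda D_h$, and the claimed bound is at least one when $\Lambda_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $h=\theta-\theta_0$, $\delta=Xh$ and $\cR(r)=\{\theta:D_\theta\le r^2,\ \|\delta\|\le r\}$. Note that $D_h\le D_\theta+m$, and that $\int e^{D_\theta/2}d\Pi\le2$ because $A_4\ge1$.

By (T2), $\lambda\ge\sqrt n/p$ and $p\ge n$, the set $\{S_\theta=S_0,\ \|h\|_\infty\le n^{-3}\}$ has prior mass at least $e^{-Cm}$. On this set $\|\delta\|\le\Lambda n^{-2}$. W.h.p.\ $\|\eps\|_\infty\le a_n/2$, and $\|\nabla\log\tilde M\|\le n$ on $[-a_n,a_n]^n$. Lemma~\ref{lem:floor} therefore gives, w.h.p.,
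\begin{equation}\label{denom}
\int M(\eps-\delta)\,d\Pi(\theta)\ge e^{-Cm}\tilde M(\eps)\ge e^{-Cm-\Lambda_1K}M_*(\eps).
\end{equation}

We have $\E[\one_{\cT_1}(\eps)M(\eps-\delta)/M_*(\eps)]=\PP(z+\delta\in\cT_1)$ with $z\sim M$. Bound this by one if $D_\theta>r_1^2$, and by Lemma~\ref{lem:test} otherwise. Its prior integral over $\cR(r_1)^c$ is at most $2e^{-r_1^2/2}+2e^{m-r_1^2/\Lambda_2}$. By \eqref{denom}, the posterior concentrates on $\cR(r_1)$ for some $r_1^2=\Lambda(m+K)$. This proves the theorem if $m>K$.

Let $m\le K$. By \eqref{smallsigma} and \eqref{denom}, the posterior mass of $\{\sigma<\sigma_n\}$ tends to zero, so we may replace $M$ by $M_1\le2\tilde M$ in the numerator. For $\theta\in\cR(r_1)$, a change of variables, the Cauchy--Schwarz inequality, and Lemmas~\ref{lem:shift} and~\ref{lem:test} give
\[
\E\Big[\one_{\cT_1}(\eps)\frac{\tilde M(\eps-\delta)}{\tilde M(\eps)}\Big]
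=\E\big[\one_{\cT_1}(y+\delta)e^{f(y)-f(y+\delta)}\big]\le\exp\Big(\frac{D_h}4-\frac{\|\delta\|^2}{4\Lambda_2}\Big).
\]
The prior integral of this over $\cR(r_1)\setminus\cR(r)$ is at most $4e^{m-r^2/(4\Lambda_2)}$. The first inequality in \eqref{denom} now shows that the posterior concentrates on $\cR(r)$ with $r^2=\Lambda_2m\log n$.
\end{proof}

\section{Proofs for the Bernstein--von Mises Theorem}

We use three known inequalities. Let $\mu$ have density $e^{-\Phi}$ on a convex subset of a Euclidean space, with $\nabla^2\Phi\succeq c^{-1}I$. Then $\mu$ satisfies the logarithmic Sobolev and Poincar\'e inequalities \cite{BL}
\begin{equation}\label{lsi}
\mathrm{KL}(\nu\|\mu)\le\frac c2\int\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2d\nu,\qquad \Var_\mu(g)\le c\int\|\nabla g\|^2d\mu .
\end{equation}
By \cite[Theorem 2.1]{BG}, the first of these implies, for Lipschitz $g$,
\begin{equation}\label{bg}
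\int e^{g-\int g\,d\mu}\,d\mu\le\int e^{c\|\nabla g\|^2}d\mu .
\end{equation}

The oracle posterior need not be log-concave, so we localize it. Call a sequence of symmetric densities $e^\ell$ \emph{regular} if the variance and the Fisher information $\cI$ are bounded, $\|\ell'''\|_\infty\le n^C$, and $m\|\ell''\|_\infty^2\le n^{1-c}$. Under (T1), $\eta_*$ is regular by Lemma~\ref{lem:star}, because $\gamma+(2-\beta_1)/\beta_1<1$. Fix any $\rho^2=\Lambda m\ge m\log n$, and put
\begin{align*}
\cN&=\{Xh:D_h\le\rho^2,\ \|Xh\|\le3\rho\},\\
\cG_0&=\{y:H\diag(\ell''(y))H\preceq-(\cI/2)H\}.
\end{align*}
For $\ell=\ell_*$, let $\cG=\cG_0\cap\{\|\nabla f\|^2\le n/q^5\}$.

\begin{lemma}\label{lem:good}
If the errors have a regular density, then $\eps-\cN\subset\cG_0$ w.h.p. For $\eta_*$ under (T1), $\eps-\cN\subset\cG$ w.h.p.
\end{lemma}

\begin{proof}
For any fixed $C$, the set $\cN$ and the unit sphere of $\cV$ have $n^{-C}$-nets of size $e^{\Lambda m}$. Both $\ell'''$ and $\nabla^2f$ are bounded by a power of $n$, the latter by Lemma~\ref{lem:u}(a). It thus suffices to treat net points, with some slack.

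Fix $\delta\in\cN$ and a unit vector $v\in\cV$. Let $B$ index the $\lceil m\rceil$ largest coordinates of $|v|$ together with those of $|\delta|$. By \eqref{spread}, $\sum_Bv_i^2\le\Lambda m/n$, so $B$ contributes $o(1)$ to $\sum_iv_i^2\ell''(\eps_i-\delta_i)$. Off $B$ we have $v_i^2\le\Lambda/n$ and $\delta_i^2\le\Lambda m/n$. For these $i$,
\[
\E\ell''(\eps_i-\delta_i)=-\E[\ell'(\eps_i-\delta_i)\ell'(\eps_i)]=-\cI+O(\|\ell''\|_\infty|\delta_i|)=-\cI+o(1).
\]
By Hoeffding's inequality, the sum exceeds $-3\cI/4$ with probability at most $\exp\{-n/(\Lambda\|\ell''\|_\infty^2)\}\le\exp(-n^cm/\Lambda)$. This survives the union bound.

For the second claim, Lemma~\ref{lem:star}(d) with $t=2$ and \eqref{gradexp} give
\[
\PP\Big(\|\nabla f(\eps-\delta)\|^2>\frac n{2q^5}\Big)\le\exp\Big\{\Lambda(m+K)-\frac n{\Lambda q^5K^2}\Big\}.
\]
Since $n/K^2\ge q^{10}mK$, this also survives the union bound.
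\end{proof}

A \emph{disc} is a set $\{z+w:w\in\cV,\ \|w\|\le\rho\}$ with $z\perp\cV$. Let $\cA_0$ and $\cA$ be the unions of the discs contained in $\cG_0$ and in $\cG$, respectively. On each such disc, the conditional law of $y$ satisfies \eqref{lsi} and \eqref{bg} with $c=2/\cI$ and with gradients taken along $\cV$. Since $\E\|H\eps\|^2\le Cs_0$, we have $\|H\eps\|\le\rho/2$ w.h.p. Lemma~\ref{lem:good} then shows that, w.h.p.,
\begin{equation}\label{inA}
\eps-Xh\in\cA\quad\text{for all $h$ with }|S_h\cup S_0|\log p\le\rho^2\text{ and }\|Xh\|\le\rho/2 .
\end{equation}
In particular $\PP(y\in\cA)\to1$. Likewise $\PP(y\in\cA_0)\to1$ for any regular density.

\begin{lemma}\label{lem:pair}
Let $Z=\one_\cA(y)\one_\cA(y')e^{f(y')-f(y)}$. Then $\E Z^t\le1+o(1)$ uniformly in $1\le t\le4q^2$, and $\E(Z-1)^2\to0$.
\end{lemma}

\begin{proof}
Apply \eqref{bg} to $tf$ and to $-tf$ on each disc in $\cA$. Multiply the two bounds, use Jensen's inequality, and average over the residual. This gives
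\[
\E Z^t\le\E\big[\one\{\|V\|^2\le n/q^5\}\,e^{a\|HV\|^2}\big],\qquad a=4t^2/\cI\le Cq^4 .
\]
Condition on $|V_1|,\dots,|V_n|$, and put $\Sigma=H\diag(V_i^2)H$. Splitting a unit vector of $\cV$ as in the previous proof shows that, on the indicated event,
\[
\|\Sigma\|_{\rm op}\le\Lambda(m/n)\|V\|_\infty^2+\Lambda\|V\|^2/n\le\Lambda q^{-5}\le1/(4a).
\]
Let $\xi$ be a standard normal vector. Since the signs of $V$ are independent and uniform,
\[
\E_{\rm signs}\,e^{a\|HV\|^2}=\E_\xi\E_{\rm signs}\,e^{\sqrt{2a}\langle H\xi,V\rangle}\le\E_\xi e^{a\xi^T\Sigma\xi}\le e^{2a\operatorname{tr}\Sigma}\le e^{Ca(m/n)\|V\|^2}.
\]
By \eqref{gradexp} and \eqref{budget}, the expectation of the right side is at most $\exp(\Lambda q^4mK^3/n)=1+o(1)$.

Finally, $(y,y')$ is exchangeable, so $\E Z=\E[\one_\cA(y)\one_\cA(y')\cosh\{f(y')-f(y)\}]\ge1-o(1)$. Together with $\E Z^2\le1+o(1)$, this proves the last claim.
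\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Step 1: the prior near $\theta_0$.} By Theorem~\ref{thm:rate}, the posterior concentrates on $\cR=\cR(r)$ for some $r^2=\Lambda m\ge m\log n$. On $\cR$ we have $\|\theta-\theta_0\|\le Cr/\sqrt n$, so $S_\theta\supset S_0$ by (T3). Write $X(\theta-\theta_0)=w+Xb$, where $w\in\cV$ and $b$ is the part of $\theta$ off $S_0$. Then $\|Xb\|\le\Lambda r$ on $\cR$. Choose $\rho^2=\Lambda m$ so that $\rho/2$ exceeds both $r$ and this bound.

Consider the set where $S_\theta\supset S_0$, $D_\theta\le r^2$ and $\|w+Xb\|\le2\rho$. There (T2) gives $\lambda\|(\theta-\theta_0)_{S_0}\|_1\le\Lambda\lambda m/\sqrt n\to0$. So on this set the prior equals $(1+o(1))\,c_n\,dw\,\nu(db)$. Here $c_n$ is a constant, and $\nu$ is a measure with $\nu(\{0\})=1$ and
\begin{equation}\label{nu}
\nu(s_b=k)=\binom{s_0+k}{k}\frac{\pi_p(s_0+k)}{\pi_p(s_0)}\le\Big(\frac{A_2(s_0+1)}p\Big)^k\le p^{-(1-\gamma)k}.
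\end{equation}
Below, the \emph{mass} of a set of parameters is the prior integral of the likelihood over it.

\emph{Step 2: the true model.} Let $E_0=\{S_\theta=S_0,\ \sigma\ge\sigma_n,\ Y-X\theta\in\cA\}$. Take $y=\eps$ and $y'=Y-X\theta$. When $\eps\in\cA$, the mass on $E_0$ has density
\[
(1+o(1))\,c_nM_*^\sharp(\eps)e^{f(\eps)}\cdot Z\,\frac{M_1(y')}{\tilde M(y')}
\]
with respect to the oracle posterior. The last ratio is bounded and tends to one in probability, by Lemma~\ref{lem:floor}(a). By Lemma~\ref{lem:pair}, its product with $Z$ tends to one in $L^1$. Therefore the posterior of $\theta$ given $E_0$ merges with the oracle posterior, and the mass of $E_0$ is
\begin{equation}\label{mass}
(1+o_P(1))\,c_nM_*^\sharp(\eps)e^{f(\eps)} .
\end{equation}
By \eqref{inA}, $E_0$ contains $\cR\cap\{b=0,\ \sigma\ge\sigma_n\}$ w.h.p. It remains to show that the rest of $\cR$ has negligible mass relative to \eqref{mass}.

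\emph{Step 3: small bandwidths.} The mass of $\cR\cap\{\sigma<\sigma_n\}$ is at most $2c_n\int M_2^\sharp(\eps-Xb)\,\nu(db)$. For each $b$,
\[
\E\big[M_2^\sharp(\eps-Xb)/M_*^\sharp(\eps)\big]=\Pi(\sigma<\sigma_n).
\]
Since $f(\eps)\ge-\Lambda_1K$ w.h.p., \eqref{smallsigma} and \eqref{nu} show that this mass is negligible. Working with residuals here avoids the factor $e^{Cm}$ of \eqref{denom}.

\emph{Step 4: supersets.} Let $\Psi(z)=\E[Z\mid y=z]$. Then $\one_\cA(z)(\one_\cA\tilde M)^\sharp(z)=M_*^\sharp(z)e^{f(z)}\Psi(z)$. By \eqref{inA}, w.h.p.\ both $\eps-Xb$ and $\eps-Xb-w$ lie in $\cA$ for all $\theta\in\cR$. Hence the mass of $\cR\cap\{b\ne0,\ \sigma\ge\sigma_n\}$, divided by \eqref{mass}, is w.h.p.\ at most $2\int \bar R_bG_b\,\nu(db)$, where
\[
\bar R_b=\frac{M_*^\sharp(\eps-Xb)}{M_*^\sharp(\eps)},\qquad G_b=\Psi(\eps-Xb)\,e^{f(\eps-Xb)-f(\eps)} .
\]
The integral is over $b\neq0$ with $D_b\le r^2$ and $\|Xb\|\le\rho/2$.

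Lemma~\ref{lem:pair} and Jensen's inequality give $\E\Psi(y)^{4q^2}\le2$. So $\E\Psi(\eps-Xb)^{4q}\le2e^{\Lambda\|Xb\|^2/q}$ by Lemma~\ref{lem:star}(d). With Lemma~\ref{lem:shift}, this yields
\[
\|G_b\|_{L^{2q}}\le2\exp\{\Lambda(D_b+\|Xb\|^2)/q\}.
\]
The variable $\bar R_b$ is the conditional mean of the likelihood ratio $R_{Xb}$ of Lemma~\ref{lem:star}(d) given the residual. Hence $\|\bar R_b\|_{L^{q/(q-1)}}\le e^{\Lambda\|Xb\|^2/q}$. Since $\cT_2$ depends only on the residual, $\E[\one_{\cT_2}(\eps)\bar R_b]=\PP(y+Xb\in\cT_2)$. The Cauchy--Schwarz and H\"older inequalities and Lemma~\ref{lem:test} now give
\[
\E[\one_{\cT_2}(\eps)\bar R_bG_b]\le\PP(y+Xb\in\cT_2)^{1/2}\,\|\bar R_b\|_{L^{q/(q-1)}}^{1/2}\,\|G_b\|_{L^{2q}}\le2e^{D_b/\log n}.
\]
By \eqref{nu}, the integral of this bound over $b\ne0$ is at most $2\sum_{k\ge1}p^{-(1-\gamma-1/\log n)k}$, which tends to zero.
\end{proof}

The next lemma compares the oracle posterior with its Gaussian limit. Logarithmic Sobolev inequalities were used for Gaussian approximation of parametric posteriors in \cite{KGB}.

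\begin{lemma}\label{lem:gauss}
If the errors have a regular density $\eta=e^\ell$ and $\Var(\ell''(\eps_1))\,s_0m/n\to0$, then $\E\,d_V(\Pi_\eta(\cdot\mid Y),N_\eta)\to0$.
\end{lemma}

\begin{proof}
Put $g(y)=H(\ell'(y)+\cI y)$. Its Jacobian along $\cV$ is $\Gamma(y)=H\diag(\ell''(y)+\cI)H$. Since $\E\ell''(\eps_1)=-\cI$,
\begin{equation}\label{frob}
\E\|\Gamma(y)\|_F^2=\Var(\ell''(\eps_1))\sum_iH_{ii}^2 .
\end{equation}
This tends to zero, because $\sum_iH_{ii}^2\le Cs_0m/n$.

Take $y=\eps$ and $y'=Y-X\theta$. Under $N_\eta$, the vector $Hy'$ has law $N(g(y)/\cI,H/\cI)$. The logarithm of the ratio of the oracle density to this density has gradient $g(y')-g(y)$. Suppose $y\in\cA_0$, and condition both laws on the disc containing $y$. Call the results $\mu$ and $\mu_N$. The logarithmic Sobolev inequality for $\mu_N$ gives
\[
\mathrm{KL}(\mu\|\mu_N)\le C\int\|g(y')-g(y)\|^2d\mu(y').
\]
Given its disc, $y$ has law $\mu$. The Poincar\'e inequality for $\mu$ therefore gives $\E[\one_{\cA_0}(y)\mathrm{KL}(\mu\|\mu_N)]\le C\,\E\|\Gamma(y)\|_F^2\to0$. Under both unconditioned laws, $\E\|Hy'\|^2\le Cs_0=o(\rho^2)$, so the conditioning is negligible. Pinsker's inequality completes the proof.
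\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
By Lemma~\ref{lem:star}(c), $\Var(\ell_*''(\eps_1))s_0m/n\le\Lambda m^2n^{-2(\beta_1-1)/\beta_1}$. For $\beta\ge2$ this tends to zero by assumption. For $\beta<2$ it does so because $\gamma<(\beta-1)/\beta$. By Theorem~\ref{thm:oracle} and Lemma~\ref{lem:gauss}, the posterior merges with $N_{\eta_*}$.

Now let the errors have density $\eta_0$. By Lemma~\ref{lem:star}(b), both $s_0(\cI_{\eta_*}-\cI_{\eta_0})^2$ and
\[
\E\big\|H\{\ell_*'(\eps)/\cI_{\eta_*}-\ell_0'(\eps)/\cI_{\eta_0}\}\big\|^2=s_0\int(\ell_*'/\cI_{\eta_*}-\ell_0'/\cI_{\eta_0})^2\eta_0
\]
are at most $\Lambda s_0K^3/n\to0$. So the expected Kullback--Leibler divergence between $N_{\eta_*}$ and $N_{\eta_0}$ tends to zero.
\end{proof}

\section{Proofs for Sharpness of the Thresholds}

We begin with two observations.

\emph{Perturbed normal densities belong to $\cC$.} Let $\psi$ be smooth and even, supported in $[-1,1]$, with integral zero and sufficiently small $\beta$-H\"older norm. Then $\phi+\psi$ clearly satisfies (E1) and (E3). For $\sigma\le1/2$, the function
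\[
\phi_{\sqrt{1-\sigma^2}}+\sum_{0\le 2j<\beta}\frac{(-\sigma^2/2)^j}{j!}\psi^{(2j)}
\]
is a probability density. By Taylor's formula, its convolution with $\phi_\sigma$ differs from $\phi+\psi$ by $O(\sigma^\beta)$ uniformly. For $|y|\ge2$ the difference is at most $Ce^{-(|y|-1)^2/(2\sigma^2)}$. The $\chi^2$ divergence is therefore $O(\sigma^{2\beta})$, which gives (E2) for large $L$.

\emph{Separated targets.} Suppose $k$ normal laws with a common covariance have centers at mutual Mahalanobis distance at least $\Delta$. Each gives mass at least $1-ke^{-\Delta^2/8}$ to the Voronoi cell of its center. So any probability measure is at average total variation distance at least
\begin{equation}\label{voronoi}
1-1/k-ke^{-\Delta^2/8}
\end{equation}
from them.

\begin{proof}[Proof of Theorem~\ref{thm:lower} when $s_0/n^\gamma\to\infty$]
Fix $\theta_0$, a large constant $A$ and a small constant $c_0$. Let $\chi\ne0$ be smooth, supported in $(0,1)$, with integral zero. Put $J=\lceil(An/s_0)^{1/3}\rceil$ and $a=c_0\sqrt{J/n}$. For $\omega\in\{-1,1\}^J$, define
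\[
\eta_\omega(y)=\phi(y)+a\sum_{j=1}^J\omega_j\,\chi(J|y|-j+1),\qquad g_\omega=(\log(\eta_\omega/\phi))' .
\]
We have $J\to\infty$ and $J=o(K)$, so $aJ^\beta\to0$ and $\eta_\omega\in\cC$. Also $\|g_\omega\|_\infty\le CaJ$, $\|g_\omega'\|_\infty\le CaJ^2$ and $s_0a^2J^2\to c_0^2A$. Thus $ma^2J^4=O(J^2\log p)$, so $\eta_\omega$ is regular, and
\[
\Var(\ell_{\eta_\omega}''(\eps_1))\,s_0m/n=O(J^2m/n)=O\big((s_0/n)^{1/3}\log p\big)\to0 .
\]
By Lemma~\ref{lem:gauss}, the two targets merge, uniformly in $\omega$. The identity $\int y\,\eta_\omega'(y)\,dy=-1$ gives
\[
\cI_{\eta_\omega}=2-\int y^2\eta_\omega+\int g_\omega^2\eta_\omega=1+O(a+a^2J^2)=1+o(s_0^{-1/2}).
\]
So under either target, the law of $X(\theta-\theta_0)$ is within $o_P(1)$ of $N(H\eps-Hg_\omega(\eps),H)$.

Draw $\omega^1$ uniformly, then the errors from $\eta_{\omega^1}$, and then $\omega^2,\dots,\omega^k$ independently from the conditional law of $\omega^1$ given $\eps$. All pairs $(\omega^j,\eps)$ have the same law. We show that the $k$ centers are far apart. By exchangeability it suffices to consider $v=(g_{\omega^1}-g_{\omega^2})(\eps)$.

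The mutual information between $\omega^1$ and $\eps$ is at most $Cna^2=Cc_0^2J$. A Hamming ball of radius $J/4$ has probability at most $e^{-J/8}$. By Fano's inequality, $\omega^1$ and $\omega^2$ differ in at least $J/4$ places with probability at least $1-Cc_0^2-o(1)$. If they differ in place $j$, then $|g_{\omega^1}-g_{\omega^2}|\ge caJ$ on a fixed subinterval of $((j-1)/J,j/J)$ of length $c/J$. W.h.p.\ each of these $J$ subintervals contains at least $cn/J$ errors. On these events $\|v\|^2\ge cna^2J^2$.

Given $\omega^1$, $\omega^2$ and the unordered values $|\eps_i|$, the coordinates of $v$ are uniformly permuted and signed. So $\|Hv\|^2$ has conditional mean $s_0\|v\|^2/n\ge cc_0^2A$. Its conditional variance is at most $C\|H\|_F^2\|v\|_\infty^4=O(1/s_0)$. Hence, with probability at least $1-Ck^2c_0^2-o(1)$, the bound \eqref{voronoi} applies with $\Delta^2=cc_0^2A$, where $c$ and $C$ do not depend on $A$ or $c_0$. Let $n\to\infty$, then $A\to\infty$, then $c_0\to0$, and finally $k\to\infty$. Both suprema tend to one.
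\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) when $s_0/\sqrt n\to\infty$]
Fix $\eta_0=e^\ell=\phi+\psi\in\cC$, with $\psi\ne0$ so small that $-2\le\ell''\le-1/2$. Let $g$ and $\Gamma$ be as in the proof of Lemma~\ref{lem:gauss}, and let $\mu$ be the conditional law of $y$ given its residual. Put $T=\sum_iH_{ii}^2$. Then $T\ge s_0^2/n\to\infty$.

By \eqref{frob}, $\|\Gamma(y)\|_F^2$ has mean $cT$ with $c>0$. It is a quadratic form in independent bounded centered variables, so its variance is at most $C\sum_{i,j}H_{ij}^4\le Cs_0m^2/n^2=o(T^2)$. Since $\ell'''$ is odd and bounded, the Poincar\'e inequality gives
\[
\E\|\Gamma-\E_\mu\Gamma\|_F^2\le2\sum_{i,j}H_{ij}^3\,\E[\ell'''(y_i)\ell'''(y_j)]\le C\sum_iH_{ii}^3=o(T).
\]
Thus $\|\E_\mu\Gamma\|_F\to\infty$ in probability. The Fisher information matrix of $\mu$ is at most $2I$, so the Cram\'er--Rao inequality gives $\operatorname{tr}\Var_\mu(g)\ge\|\E_\mu\Gamma\|_F^2/2$. Hence the conditional second moment of $\|g(y)-g(y')\|$ diverges. Its conditional variance is bounded, by the Poincar\'e inequality and the Lipschitz property of $g$. So $\|g(y)-g(y')\|\to\infty$ in probability.

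Let $y^1,\dots,y^k$ be conditionally independent copies with a common residual. Independently, let $\theta^1$ have independent $N(\log p,1)$ coordinates on $S_0$ and vanish elsewhere. It lies in the parameter set w.h.p. Put $Y=X\theta^1+y^1$, and define $\theta^j$, supported on $S_0$, by $Y=X\theta^j+y^j$. The difference $\theta^j-\theta^1$ is a function of $(y^1,y^j)$ and has norm $O_P(\sqrt{s_0/n})=o_P(1)$. So the law of $(\theta^j,y^j)$ is within $o(1)$ of that of $(\theta^1,y^1)$ in total variation. The Gaussian limit computed from $(\theta^j,y^j)$ gives $X\theta$ the law $N(HY-g(y^j)/\cI,H/\cI)$. These centers diverge from one another. Apply \eqref{voronoi} and let $k\to\infty$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:star}
There is a smooth symmetric density $\eta_*=e^{\ell_*}$, depending on $n$ and with bounded variance, such that:
\begin{itemize}
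\item[(a)] $n\,d_H^2(\eta_*,\eta_0)\to0$.
\item[(b)] $\|(\sqrt{\eta_*}-\sqrt{\eta_0})'\|^2+\int(\ell_*'-\ell_0')^2\eta_0\le\Lambda K^3/n$.
\item[(c)] $|\ell_*(x)+x^2/(8\log n)|\le\Lambda$, $|\ell_*'(x)|\le\Lambda(1+|x|)$, $\|\ell_*''\|_\infty^2\le\Lambda n^{(2-\beta_1)/\beta_1}$ and $\|\ell_*'''\|_\infty\le n^C$.
\item[(d)] For $\delta\in\R^n$ and $t\ge2$, the ratio $R_\delta=M_*(y-\delta)/M_*(y)$ satisfies $\|R_\delta\|_{L^{t/(t-1)}}\le e^{\Lambda\|\delta\|^2/t}$. Consequently $\E G(y+\delta)\le e^{\Lambda\|\delta\|^2/t}\|G(y)\|_{L^t}$ for $G\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (E1) and (E3), $|\ell_0|+|\ell_0'|\le\Lambda$ on $[-a_n-2,a_n+2]$. Let $\bar\ell$ be the convolution of $\ell_0$ with a smooth even probability kernel rescaled to $[-t_n,t_n]$. By (E3), on $[-a_n-1,a_n+1]$,
\[
|\bar\ell-\ell_0|\le\Lambda t_n^{\beta_1},\qquad|\bar\ell'-\ell_0'|\le\Lambda t_n^{\beta_1-1},\qquad|\bar\ell^{(j)}|\le\Lambda t_n^{\beta_1-j}\quad(j=2,3).
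\]
If $\beta\ge2$, take $t_n=1/n$. If $\beta<2$, take $t_n=n^{-1/(2\beta)}(\log n)^{-C}$, with $C$ so large that the first bound is $o(n^{-1/2})$. In both cases $t_n^{2\beta_1-2}\le K^{2-2\beta}=K^3/n$.

Let $\chi_n$ be a smooth even cutoff with bounded derivatives, equal to one on $[-a_n,a_n]$ and to zero outside $[-a_n-1,a_n+1]$. Define $\eta_*$ by normalizing
\[
\exp\Big\{\chi_n\bar\ell-(1-\chi_n)\Big((\log n)^2+\frac{x^2}{8\log n}\Big)\Big\}.
\]
Outside $[-a_n,a_n]$, the integrals of this function and of $\eta_0$ against any fixed polynomial are smaller than every power of $1/n$. Claims (a)--(c) follow. By (c), $\int e^{x^2/\Lambda}\eta_*\le2$ for a suitable $\Lambda$.

For (d), let $x\sim\eta_*$, $d\in\R$ and $v=\ell_*(x-d)-\ell_*(x)$. By independence, it suffices to prove $\E e^{(1+\kappa)v}\le e^{\Lambda\kappa d^2}$ for $0<\kappa\le1$. We have $|v|\le\Lambda|d|(1+|x|+|d|)$, $\E e^v=1$, and
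\[
e^{(1+\kappa)v}\le1+(1+\kappa)(e^v-1)+\kappa v^2e^{2|v|}.
\]
This proves the claim for $|d|\le1/\Lambda$. For larger $|d|$, use
\[
\E e^{(1+\kappa)v}=\E e^{\kappa\{\ell_*(x)-\ell_*(x+d)\}}\le e^{\Lambda\kappa(|d|+d^2)},
\]
together with $|d|\le\Lambda d^2$.
\end{proof}

The prior mass argument in the next lemma follows \cite{GV,STG}.

\begin{lemma}\label{lem:floor}
There are $\vartheta=e^{-\Lambda}\le n^{-2}$ and $\Lambda_1$ such that the following hold for every choice of $\sigma_n\le1/K$.
\begin{itemize}
\item[(a)] $M_1\le(1+o(1))\tilde M$ on $\R^n$, and $\tilde M\le(1+o(1))M_1$ on $[-a_n,a_n]^n$.
\item[(b)] With $\kappa=1/\log(1/\vartheta)$, we have $\E e^{-\kappa f(y)}\le e^{\Lambda K}$. Moreover $f(y)\ge-\Lambda_1K$ w.h.p.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\tilde\eta\ge(1-\vartheta)\eta$. By the P\'olya urn representation, the conditional law of one draw from $F$, given at most $n-1$ others, dominates $\alpha/(\alpha(\R)+n)$. So for every $\sigma^2\le\log n$, the predictive density of one error given any others is at least $\iota\,\eta_*$ on $[-a_n,a_n]$, for some $\iota=e^{-\Lambda}$. Expanding the product $\prod_i(\eta+\vartheta\eta_*)(y_i)$ gives $\tilde M\le(1+\vartheta/\iota)^nM_1$ on the cube. Take $\vartheta=\iota/n^2$.

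(b) Take $F_0$ from (E2) with $\sigma=1/K$, so that $d_H^2(\eta_0,\phi_\sigma*F_0)\le CK/n$. By (E1),
\[
F_0([-a_n,a_n]^c)\le2\int_{|x|>a_n}\phi_\sigma*F_0\le CK/n .
\]
Move this mass to the origin. Partition $[-a_n,a_n]$ into $\Lambda K$ intervals of length at most $\sigma$. On each, replace $F_0$ by a measure with $O(\log n)$ atoms that has the same moments up to order $\lceil\log n\rceil$. Since $\|\phi^{(j)}\|_1\le\sqrt{j!}$, this changes the mixture by at most $1/n$ in $L^1$. The result has $N\le\Lambda K$ atoms.

In the stick-breaking representation of $F$, require the first $N$ sticks and atoms to lie within $n^{-4}$ of the values that produce this measure. Require also $1\le K\sigma\le1+n^{-2}$. This defines a set $\mathcal B$ with $\Pi(\mathcal B)\ge e^{-\Lambda K}$. Symmetrization does not increase the Hellinger distance to $\eta_0$, so $d_H^2(\tilde\eta,\eta_*)\le CK/n$ on $\mathcal B$.

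For $u\ge-1/\kappa$ we have $e^{-\kappa u}-1+\kappa(e^u-1)\le C(e^{u/2}-1)^2$, as one checks separately for $u<-1$, $|u|\le1$ and $u>1$. Since $u_\eta\ge-1/\kappa$, it follows that $\E e^{-\kappa U_\eta}\le e^{CK}$ on $\mathcal B$. By Jensen's inequality,
\[
e^{-\kappa f}\le\Pi(\mathcal B)^{-\kappa}\int e^{-\kappa U_\eta}\,d\Pi(\eta\mid\mathcal B).
\]
This proves the moment bound, and Markov's inequality gives the last claim.
\end{proof}

The last two lemmas bound the distance between scores by the Hellinger distance. For two normal mixtures with a common bandwidth, a bound of this kind, also with a floor on the density, is due to Jiang and Zhang \cite{JZ}.

\begin{lemma}\label{lem:bern}
If $\eta=\phi_\sigma*F$ with $\sigma\ge\sigma_n$, then $\|(\sqrt\eta-\sqrt{\eta_0})'\|^2\le\Lambda K^2\{d_H^2(\eta,\eta_0)+K/n\}$.
\end{lemma}

\begin{proof}
We first show that every normal mixture with bandwidth $\sigma$ satisfies
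\begin{equation}\label{deriv}
\|(\sqrt\eta)^{(k)}\|\le(2k^3/\sigma)^k,\qquad k\ge1 .
\end{equation}
Write a draw from $\eta$ as $x=z+\sigma\xi$, where $z\sim F$ and $\xi,\xi'$ are independent standard normal variables. The integral formula for Hermite polynomials gives $\eta^{(j)}(x)/\eta(x)=(-\sigma)^{-j}\E[(\xi+i\xi')^j\mid x]$. Since $\E|\xi+i\xi'|^{2k}=2^kk!$, the $L^{2k/j}(\eta)$ norm of this function is at most $(\sqrt{2k}/\sigma)^j$ for $j\le k$. By Fa\`a di Bruno's formula, $(\sqrt\eta)^{(k)}/\sqrt\eta$ is a sum of at most $k^k$ products of such functions, each of total order $k$ and with a coefficient of size at most $k^k$. H\"older's inequality gives \eqref{deriv}.

Let $P_\Omega$ be the projection of $L^2(\R)$ onto frequencies larger than $\Omega$ in absolute value. For large $\Omega$, apply (E2) and \eqref{deriv} with $k=\lceil\beta\log\Omega\rceil$ and bandwidth $2ek^3/\Omega$. This gives $\|P_\Omega\sqrt{\eta_0}\|\le C(\log\Omega)^{3\beta}\Omega^{-\beta}$. Since $\beta>1$, a sum over dyadic blocks gives $\|P_\Omega(\sqrt{\eta_0})'\|\le C(\log\Omega)^{3\beta}\Omega^{1-\beta}$.

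Now take $k=\lceil\log n\rceil$ and $\Omega=2ek^3/\sigma_n$, so that $K\le\Omega\le\Lambda K$. By \eqref{deriv}, $\|P_\Omega(\sqrt\eta)'\|\le\Omega/n$. Therefore
\[
\|(\sqrt\eta-\sqrt{\eta_0})'\|\le\Omega\,d_H(\eta,\eta_0)+\Omega/n+\Lambda K^{1-\beta}.
\]
Since $K^{2-2\beta}=K^3/n$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:u}
The following hold uniformly over the mixtures $\eta=\phi_\sigma*\bar F$ with $F$ on $[-a_n,a_n]$ and $\sigma_n\le\sigma\le\sqrt{\log n}$.
\begin{itemize}
\item[(a)] $|u_\eta|\le\Lambda$, $|u_\eta'|\le\Lambda K$ and $|u_\eta''|\le n^C$.
\item[(b)] $\int(u_\eta')^2(\tilde\eta+\eta_*)\le\Lambda K^2\{d_H^2(\tilde\eta,\eta_*)+K/n\}$.
\item[(c)] $\E\sup_\eta e^{U_\eta(y)}\le e^{\Lambda K}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) All these mixtures lie below the envelope $\exp\{\Lambda-x^2/(4\log n)\}$. By Lemma~\ref{lem:star}(c), $\eta/\eta_*\le\exp\{\Lambda-x^2/(8\log n)\}$, so $\log\vartheta\le u_\eta\le\Lambda$. Put $v=\ell_\eta-\ell_*$ and $w=(1-\vartheta)\eta/\tilde\eta$. Then $w\le\min\{1,\eta/(\vartheta\eta_*)\}$, so $w(x)(1+x^2)\le\Lambda$. Also
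\[
u_\eta'=wv',\qquad u_\eta''=wv''+w(1-w)(v')^2 .
\]
In the notation of the previous proof, $\sigma\ell_\eta'(x)=-\E[\xi\mid x]$ and $\E[e^{\xi^2/2}\mid x]=1/(\sqrt{2\pi}\sigma\eta(x))$. Jensen's inequality and $\eta\ge w\vartheta\eta_*$ give
\[
\sigma^2(\ell_\eta')^2\le2\log\frac1{\sigma\eta}\le2\log\frac1w+\Lambda(1+x^2).
\]
Multiplying by $w^2$ shows that $|w\ell_\eta'|\le\Lambda K$. Since $|w\ell_*'|\le\Lambda$, we get $|u_\eta'|\le\Lambda K$. The bound on $u_\eta''$ follows from $|\ell_\eta'|\le(|x|+a_n)/\sigma^2$ and $|\ell_\eta''|\le\sigma^{-2}+a_n^2\sigma^{-4}$.

(b) We have $\int(u_\eta')^2\tilde\eta\le\int(v')^2\eta$ and
\[
v'\sqrt\eta=2(\sqrt\eta-\sqrt{\eta_*})'-\ell_*'\,(\sqrt\eta-\sqrt{\eta_*}).
\]
The first term is controlled by Lemmas~\ref{lem:bern} and~\ref{lem:star}(b). The squared norm of the second is at most $\Lambda d_H^2(\eta,\eta_*)+1/n$, by Lemma~\ref{lem:star}(c) and the envelope. Since $d_H^2(\eta,\tilde\eta)+d_H^2(\eta_0,\eta_*)=o(1/n)$, the claimed bound holds for $\int(u_\eta')^2\tilde\eta$. It extends to $\int(u_\eta')^2\eta_*$ by (a) and $\eta_*\le2\tilde\eta+2(\sqrt{\tilde\eta}-\sqrt{\eta_*})^2$.

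(c) The envelope is below $n^{-3}$ outside an interval of length $\Lambda$. Cover that interval by $\Lambda K$ intervals of length $\sigma_n$. Since $\|\eta^{(j)}\|_\infty\le\sqrt{j!}\,\sigma^{-j-1}$, on each of them $\eta$ is within $n^{-3}$ of a Taylor polynomial of degree $\lceil\log n\rceil$. Rounding the coefficients shows that the class has an $n^{-2}$-net of size $e^{\Lambda K}$ in the supremum norm; compare \cite{GV}. To each net element, add the minimum of $n^{-2}$ and the envelope. This gives $e^{\Lambda K}$ functions $\eta_j^+$ with $\int\eta_j^+\le1+1/n$, such that every $\eta$ lies below one of them. Hence
\[
\E\sup_\eta e^{U_\eta}\le\sum_j\Big(\int\{(1-\vartheta)\eta_j^++\vartheta\eta_*\}\Big)^n\le e^{\Lambda K}.\qedhere
\]
\end{proof}

\end{document}
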